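# Identifiability in latent bandits: A short proof by AM–GM and a dimension count

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent bandits can personalize treatment quickly, provided that the latent state can be learned from past patients. Balcıoğlu, Carlsson and Johansson (2024) state that a classifier trained to tell patients apart recovers this state up to an invertible affine map. We give a short, self-contained proof. The classifier's excess loss is the expected log-ratio of an arithmetic to a geometric mean, so optimal logits are the true logits. One dimension count then gives both the affine map and its invertibility. We also show that the printed rank condition is insufficient: it must be placed on the differences between patient means. The corrected condition is necessary, so our proof covers every case in which the stated conclusion holds.

## 1 Introduction

A patient can try only a few treatments, so a bandit algorithm in healthcare must draw on what was learned from others. Latent bandits do so through a hidden state that determines the rewards [Maillard and Mannor, 2014]. Balcıoğlu et al. [2024] learn this state by predicting which patient produced each historical observation. Their main theorem says that the resulting features are an invertible affine function of the true latents.

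Their argument adapts time-contrastive learning [Hyvärinen and Morioka, 2016]. It quotes a lemma on the optimal classifier and computes the density of the observations by a change of variables. It ends at a linear system, which a later version solves by a pseudo-inverse [Balcıoğlu et al., 2026]. Shorter arguments are known for general softmax models whose predictions are assumed to agree. Roeder et al. [2021] require the weights of both models to be nondegenerate, but for the learned model this is part of what must be proved here. Nielsen et al. [2025, Appendix B] require nondegeneracy of one model only, and prove invertibility in a separate step. Reizinger et al. [2025] and Zhou and Klindt [2026] obtain closely related results for cross-entropy minimizers under other latent models. How few of these steps does the theorem need?

**Contributions.** (1) We prove the theorem directly from the training objective, using the inequality of arithmetic and geometric means (AM–GM) and a comparison of two affine subspaces. (2) We correct the rank condition and show that the correction cannot be weakened. (3) We extend the conclusion to models that only approach the optimal loss. The proof of (1) is all of Appendices A.1 and A.2, and it does not depend on (2) or (3).

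## 2 The latent variable model

We condition on the means $z_1,\dots,z_Q\in\mathbb R^n$ of the historical patients. Actions, rewards and the distribution from which the means were drawn play no part in the theorem.

**Assumption 1.** *(a) The patient label $C$ equals $q\in[Q]$ with probability $\pi_q>0$, and*

$$Z=z_C+\eta,\qquad X=g(Z),\tag{1}$$

*where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $C$ and $\sigma>0$. (b) The map $g:\mathbb R^n\to\mathbb R^m$ is continuous and injective.*

This includes the original setting, where $g$ is smooth and invertible and $m=n$. The inverse $g^{-1}$ is defined on $g(\mathbb R^n)$. It is measurable because $g$ maps closed sets to countable unions of compact sets.

### 2.1 Identifiability

A *model* $(h,S)$ consists of a measurable feature extractor $h:g(\mathbb R^n)\to\mathbb R^n$ and an affine map $S:\mathbb R^n\to\mathbb R^Q$ with coordinates $S_q(y)=W_q^\top y+b_q$. As in the original classifier, patient 1 is the reference class, so $S_1=0$. With infinite data, the negative log-likelihood of the labels is

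$$\ell(h,S)=\mathbb E\left[-\log\frac{\exp S_C(h(X))}{\sum_{j=1}^Q\exp S_j(h(X))}\right]\in[0,\infty].\tag{2}$$

A model is *optimal* if it minimizes (2) over all models. This is the meaning of the infinite-data limit made explicit by Balcıoğlu et al. [2026].

**Theorem 1** (Affine identifiability). *Suppose that:*

*A1. The data follow Assumption 1.*

*A2. The model $(h,S)$, whose features have the latent dimension $n$, is optimal.*

*A3. The differences $z_2-z_1,\dots,z_Q-z_1$ span $\mathbb R^n$.*

*Then there are an invertible matrix $A\in\mathbb R^{n\times n}$ and a vector $d\in\mathbb R^n$ such that*

$$A\,h(x)+d=g^{-1}(x)\tag{3}$$

*for almost every $x$ under the law of $X$. If $h$ is continuous, (3) holds for every $x\in g(\mathbb R^n)$.*

The reason is that the true logits fill an $n$-dimensional affine subspace of $\mathbb R^Q$. An optimal model must reproduce them from $n$ features, so its features are affine coordinates on that subspace. The latents are another such set of coordinates, and (3) converts one to the other. See Appendices A.1 and A.2.

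Condition A3 differs from the printed condition, which asks only that $M=[z_1,\dots,z_Q]$ have rank $n$. The two agree when $z_1=0$, and the condition of Hyvärinen and Morioka [2016] is likewise stated for differences. The change is unavoidable.

**Proposition 1** (Necessity of A3). *Under Assumption 1, if A3 fails, then some optimal model satisfies (3) for no invertible $A$ and no $d$. This can happen when the patient means are distinct and $M$ has rank $n$.*

The proof is in Appendix A.3. We also show there that A3 holds almost surely when more than $n$ patient means are drawn independently from a density.

### 2.2 Learning & inference

Consider a new patient with mean $z$. All nondegenerate Gaussians on $\mathbb R^n$ have the same null sets, so (3) holds almost surely for this patient's contexts $X_t=g(z+\eta_t)$. Taking expectations gives $A\,\mathbb E[h(X_t)]+d=z$. The patient mean, and hence each expected reward $\theta_a^\top z$, is therefore an affine function of the mean feature vector.

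A family of networks may approach the minimum of (2) without attaining it. The conclusion then holds in the limit, as shown in Appendix A.4.

**Proposition 2** (Near-optimal models). *Assume A1 and A3, and let $(h_k,S_k)$ be models whose losses tend to the minimum of (2). Then there are matrices $A_k$, invertible for all large $k$, and vectors $d_k$ such that $A_kh_k(X)+d_k\to Z$ in probability.*

## 3 Discussion

The shortest complete route to Theorem 1 that we know from earlier work joins Gibbs' inequality to the argument in Nielsen et al. [2025]. Once the true posterior is computed, it has four steps:

1. Show that the learned and true probabilities agree.
2. Convert this into equations for the logits.
3. Select labels that give an invertible system, and solve it.
4. Use a second invertible matrix, built from the representations, to show that the solution is invertible.

Here, identity (6) replaces the first two steps and inclusion (7) replaces the last two. No labels, inputs or bases are selected. Compared with the original proof, we also need no density for $X$, no Jacobian and no quoted lemma on the optimal classifier. This is why $g$ need not be differentiable and $m>n$ takes no extra work.

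The gain is in economy, and the ingredients are not new. Our use of AM–GM is Gibbs' inequality written in terms of logit errors. Comparing subspaces is suggested in the proof sketch of Hyvärinen and Morioka [2016], and underlies the classical uniqueness of minimal exponential-family representations [Barndorff-Nielsen, 1978]. Working in latent coordinates follows Reizinger et al. [2025] and Zhou and Klindt [2026]. The latter give the closest general statement, which also covers other feature dimensions; our step count is not a comparison with the supplementary proofs of these two papers. Proposition 1 uses the same mechanism as a counterexample of Marconato et al. [2024, Appendix B.5].

Like the original theorem, our results concern the population loss. They give no finite-sample rate and no guarantee for a particular training algorithm.

## A Appendix

### A.1 Recovery of the patient logits

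We use weighted AM–GM [Hardy et al., 1934]: if $u_q>0$, $p_q>0$ and $\sum_qp_q=1$, then $\sum_qp_qu_q\ge\prod_qu_q^{p_q}$, with equality exactly when all $u_q$ are equal.

Let $\phi_q$ be the density of $\mathcal N(z_q,\sigma^2I)$. Define the true logits by

$$T_q(z)=\log\frac{\pi_q\phi_q(z)}{\pi_1\phi_1(z)}=\frac{(z_q-z_1)^\top z}{\sigma^2}+T_q(0).\tag{4}$$

The map $T:\mathbb R^n\to\mathbb R^Q$ is affine and $T_1=0$. Condition A3 says exactly that $T$ is injective.

**Lemma 1.** *Under Assumption 1, a model $(h,S)$ is optimal if and only if*

$$S(h(X))=T(Z)\quad\text{almost surely.}\tag{5}$$

*Proof.* Put $p_q=\mathbb P(C=q\mid Z)$ and $u_q=\exp\big(S_q(h(X))-T_q(Z)\big)$. Both are positive functions of $Z$. By Bayes' rule $p_q\propto e^{T_q(Z)}$, so the model gives label $q$ the probability $p_qu_q/\sum_jp_ju_j$. Conditioning on $Z$ in (2) yields

$$\ell(h,S)=\mathbb E\Big[-\sum_qp_q\log p_q\Big]+\mathbb E\left[\log\frac{\sum_qp_qu_q}{\prod_qu_q^{p_q}}\right].\tag{6}$$

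The first term has a bounded integrand and does not depend on the model. By AM–GM, the second is nonnegative, and it vanishes exactly when almost surely every $u_q$ equals $u_1=1$. This is condition (5), and the model $(g^{-1},T)$ satisfies it. ∎

### A.2 Proof of Theorem 1

*Proof.* Since $Z$ has a positive density, Lemma 1 gives $T(z)=S(h(g(z)))$ for a dense set of $z$. Affine subspaces are closed, so

$$T(\mathbb R^n)\subseteq S(\mathbb R^n).\tag{7}$$

The left side has dimension $n$ by A3, and the right side has dimension at most $n$. Hence they are equal, and $S$ and $T$ are affine bijections from $\mathbb R^n$ onto the same subspace. Thus $T^{-1}\circ S$ is an invertible affine map $y\mapsto Ay+d$, and applying $T^{-1}$ to (5) gives (3) almost everywhere. If $h$ is continuous, the identity $Ah(g(z))+d=z$ extends from a dense set to all $z$. ∎

### A.3 Condition A3 is necessary

*Proof of Proposition 1.* Choose a unit vector $v$ orthogonal to every $z_q-z_1$, and let $\psi(z)=z+(v^\top z)^3v$. By (4), $T\circ\psi=T$, so Lemma 1 shows that $(\psi\circ g^{-1},T)$ is optimal. If it satisfied (3) with $A$ invertible, then $\psi(z)=A^{-1}(z-d)$ almost everywhere, and so everywhere by continuity. But $\psi(tv)=(t+t^3)v$ is not affine in $t$.

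For the last claim, take $Q=n\ge2$ and any linearly independent means. Then $M$ has rank $n$, but the $n-1$ differences cannot span $\mathbb R^n$. ∎

Suppose instead that $Q\ge n+1$ and the means are drawn independently from a density. For each $k\le n$, the affine hull of $z_1,\dots,z_k$ has Lebesgue measure zero, so $z_{k+1}$ almost surely lies outside it. The first $n+1$ means are then affinely independent, and A3 holds.

### A.4 Near-optimal models converge

*Proof of Proposition 2.* Let $\delta_k=S_k(h_k(X))-T(Z)$. The last integrand in (6) is $D_p(\delta_k)$, where

$$D_p(\delta)=\log\sum_qp_qe^{\delta^{(q)}}-\sum_qp_q\delta^{(q)}$$

is defined on vectors $\delta\in\mathbb R^Q$ with first coordinate $\delta^{(1)}=0$. For fixed positive $p$, this function is continuous, convex and nonnegative, and it vanishes only at $0$. By convexity, its values on $\{\|\delta\|\ge\varepsilon\}$ are at least its positive minimum on $\{\|\delta\|=\varepsilon\}$. Hence $D_p(\delta)\to0$ forces $\delta\to0$.

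By hypothesis, $\mathbb E[D_p(\delta_k)]\to0$. Every subsequence therefore has a further subsequence along which $D_p(\delta_k)\to0$ almost surely, and so $\delta_k\to0$ almost surely. It follows that $\delta_k\to0$ in probability.

By A3, $T$ has an affine left inverse $K:\mathbb R^Q\to\mathbb R^n$. Write $K(S_k(y))=A_ky+d_k$. Then

$$A_kh_k(X)+d_k=K\big(T(Z)+\delta_k\big)\to Z\quad\text{in probability.}\tag{8}$$

If $A_k$ is singular, the left side of (8) takes values in a fixed hyperplane. The component of $Z$ normal to that hyperplane has density at most $1/(\sigma\sqrt{2\pi})$, so $Z$ lies within $\sigma/2$ of it with probability less than $1/2$. By (8), this can happen for only finitely many $k$. ∎
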